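# Persuasion by Dimension Reduction: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why is an optimal persuasion policy a projection, and when can it be deterministic? We give a short proof of the main theorem of Malamud and Schrimpf (2021), in a corrected form. Its optimality conditions follow from one envelope computation, without duality or discretization. Its purity and Lipschitz claims are false in the stated generality, as we show by example. We prove that a pure optimal policy does exist in moment persuasion whenever the moments have a density. In that case every distribution of posterior means, in any dimension, is generated by a deterministic signal.

**Keywords:** Bayesian Persuasion, Purification, Martingale Transport

**JEL:** D82, D83

## 1 Introduction

A sender observes a multi-dimensional state and commits to a rule for describing it. The main theorem of Malamud and Schrimpf (2021, henceforth MS), their Theorem 1, makes three claims about this problem. Every optimal design sends each state to an action with the least *cost of information transport*, and that cost is nonpositive. The minimal cost is Lipschitz in the state. Some optimal design is pure, that is, deterministic. When actions are posterior moments, MS conclude that optimal persuasion is a projection onto a lower-dimensional set (their Theorems 3 and 5).

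That theorem cannot be proved as printed, because parts of it are false. This paper does three things.

*First,* we prove the optimality conditions for every optimal design in the general model. We let the sender occasionally replace her recommendation, either by an independent copy of it or by the truth. One derivative handles both deviations and gives the two conditions.

*Second,* we give counterexamples to the purity and Lipschitz claims. We also show that the minimum cannot always be taken over the whole closed support of the actions, because the Lagrange multiplier is defined only almost everywhere.

*Third,* we restore these claims under natural hypotheses. In particular, purity holds in moment persuasion whenever the moments have a density. This covers every case in which the action is the expected state and the sender's utility depends on the action alone. The projection and dimension results then take a few lines each.

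Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 to 6 state the results, and the Appendix proves them. No result of MS is used.

## 2 Literature Review

MS solve problems with finitely many signals using real analytic functions, and then pass to a limit. They extract a strongly convergent subsequence from a bounded sequence in $L_2$. Boundedness gives only weak convergence, and this is where purity is lost.

Their appendix also has a variational argument adapted from Kramkov and Xu (2022). It moves mass to a new signal, extends the resulting inequality to singular measures, and differentiates again. This is the closest precursor of our Lemma 1, and the idea of moving a little mass is theirs. Moving it to an independent copy of the recommendation removes the last two steps. Dworczak and Kolotilin (2024) obtain optimality conditions from strong duality, for compact state spaces and Lipschitz objectives. Kolotilin, Corrao and Wolitzky (2025) use duality to derive the same multiplier when states and actions are scalar. Our argument needs no dual problem, and allows unbounded states and vector actions.

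Pure optimal policies were obtained for quadratic utilities by Kramkov and Xu (2022) and Kramkov and Sîrbu (2023), who also show that pure and randomized policies have the same value there. Dworczak and Kolotilin (2024) give a condition under which a convex partition is optimal, and Zeng (2023) studies derandomization in other settings. Kramkov and Xu give examples with no optimal map. As we recall, Kolotilin, Corrao and Wolitzky also exhibit randomization under an atomless prior. We claim no priority for that phenomenon.

In dimension one, our Theorem 2 is due to Nutz, Wang and Zhang (2022), who need only an atomless law. Ercan (2026) treats higher dimensions under hypotheses on the first marginal or on conditional supports. Wang (2026) studies extreme distributions of posterior means through irreducible convex components. We have not found Theorem 2 in this literature, and its proof needs no such decomposition.

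Several of our tools are borrowed. The coupling in Lemma 2 is the martingale Schrödinger bridge of Nutz and Wiesel (2024) and Backhoff et al. (2026), though we use only its definition. Contracting along segments is a familiar device in the Monge problem (Champion and De Pascale 2011). The exchange in Lemma 4 follows the idea behind the shadows of Beiglböck and Juillet (2016). The dimension bound is the argument of Minty (1962), localized as in McCann, Pass and Warren (2012) and in MS.

## 3 Model

The state $\omega$ lies in an open set $\Omega\subset\mathbb R^L$, and its prior $\mu_0$ has a density. Receivers with belief $\mu$ take the action $a\in\mathbb R^M$ that solves $\int G(a,\omega)\,d\mu=0$. The sender gets $W(a,\omega)$.

**Assumption 1.** *The map $G$ is continuous, and is $C^1$ in $a$. For some $\varepsilon>0$, we have $\|D_aG\|\le 1/\varepsilon$ and $z^\top D_aG\,z\le-\varepsilon\|z\|^2$ for all $z$. The zero $a_*(\omega)$ of $G(\cdot,\omega)$ satisfies $E\|a_*(\omega)\|^2<\infty$.*

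Thus $\|G(a,\omega)\|\le\|a-a_*(\omega)\|/\varepsilon$. Let $\mu\neq0$ be a finite measure that integrates $\|a_*\|$. The map $a\mapsto a+\varepsilon^3\int G(a,\omega)\,d\mu/\mu(\Omega)$ is a contraction, so the action $a(\mu)$ exists and is unique. Monotonicity gives

$$\varepsilon\,\mu(\Omega)\,\|a(\mu)-b\|\ \le\ \Big\|\int G(b,\omega)\,d\mu\Big\|\qquad\text{for all } b.\tag{1}$$

Taking $b=0$, we obtain a constant $\kappa\le\varepsilon^{-4}$ such that, for probability measures $\mu$,

$$\|a(\mu)\|^2\ \le\ \kappa\int\|a_*\|^2\,d\mu.\tag{2}$$

**Definition 1.** A *design* is a joint law of $(A,\omega)$ with $\omega\sim\mu_0$ and $E[G(A,\omega)\mid A]=0$. It is *optimal* if it maximizes $E\,W(A,\omega)$. It is *pure* if $A=a(\omega)$ for a Borel map $a$, called a policy.

The action induced by any signal defines a design, by the tower property. Conversely, $A$ is itself a signal. So this is the usual persuasion problem.

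**Assumption 2.** *The function $W$ is continuous, and is $C^1$ in $a$. Moreover:*

*(a) $w_r(\omega)=\sup_{\|a\|\le r}\big(|W(a,\omega)|+\|D_aW(a,\omega)\|\big)$ is integrable for each $r$;*

*(b) the payoffs $W(A,\omega)$ of all designs are uniformly integrable.*

This follows from the growth condition of MS. They assume $|W|+\|D_aW\|\le\psi(\omega)f(\|a\|^2)$, with $f\ge1$ convex and increasing and $E[\psi^2f(\psi)]<\infty$. Part (a) is then immediate. If $\psi\ge\kappa\|a_*\|^2$, then (2) and Jensen's inequality for $\Phi(u)=uf(u)$ give

$$|W(A,\omega)|\le\psi\, f(E[\psi\mid A])\le\Phi(\psi)+E[\Phi(\psi)\mid A],$$

which implies (b).

We have made explicit three conventions that MS use in their proofs but omit from their assumptions: the continuity of $G$ in $\omega$, the bound on the whole Jacobian $D_aG$, and the factor $\kappa$ in $\psi\ge\kappa\|a_*\|^2$.

## 4 Pure Optimal Policies

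Given a design, let $\Xi$ be the support of the law of $A$. Following MS, define the multiplier and the cost of information transport by

$$x(a)^\top=E[D_aW(a,\omega)\mid A=a]\;E[D_aG(a,\omega)\mid A=a]^{-1},$$

$$c(a,\omega;x)=W(a_*(\omega),\omega)-W(a,\omega)+x(a)^\top G(a,\omega).$$

By Assumption 1, the inverse exists and has norm at most $1/\varepsilon$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) An optimal design exists, and pure designs come arbitrarily close to its payoff.*

*(ii) For every optimal design, there are a version of $x$ and a set $\Xi_0\subset\Xi$ with $P(A\in\Xi_0)=1$ such that, almost surely,*

$$c(A,\omega;x)\le0\qquad\text{and}\qquad A\in\arg\min_{b\in\Xi_0}c(b,\omega;x).$$

*If $x$ is essentially bounded on bounded sets, one can take $\Xi_0=\Xi$.*

*(iii) Suppose that $\Omega$ is bounded and that $W$ and $G$ are Lipschitz on bounded subsets of $\mathbb R^M\times\Omega$. Then one can take $\Xi_0=\Xi$ in (ii), and $c(A,\omega;x)$ almost surely equals a Lipschitz function of $\omega$.*

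*(iv) Suppose that, for each $a$, both $W(a,\omega)$ and $G(a,\omega)$ are affine functions of a fixed integrable statistic $g(\omega)\in\mathbb R^d$ whose law has a density. Then a pure optimal policy exists.*

The intuition for (ii) is as follows. Adding a little of state $\omega$ to the pool of signal $a$ earns $W(a,\omega)$ directly. It also shifts the receivers' action, which earns $-x(a)^\top G(a,\omega)$. An optimal design puts each state where the sum is largest, and revealing the state is always an option.

Part (iv) rests on a statement that involves no utilities.

**Theorem 2 (Purification).** *Let $Y$ be an integrable random vector in $\mathbb R^d$ with a density, and let $s$ be any signal. There is a Borel map $T$ such that $E[Y\mid T(Y)]=T(Y)$ and $T(Y)$ has the same law as $E[Y\mid s]$.*

MS assert purity, Lipschitz continuity and $\Xi_0=\Xi$ with no additional hypotheses. Each assertion fails.

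**Proposition 1.** *Under the assumptions of MS, each of the following can occur:*

*(a) no optimal design is pure, even in moment persuasion;*

*(b) $c(a(\omega),\omega;x)$ is not Lipschitz for the unique optimal policy;*

*(c) for no version of $x$ does the conclusion of Theorem 1(ii) hold with $\Xi_0=\Xi$.*

## 5 Moment Persuasion

Now let $G(a,\omega)=g(\omega)-a$ and $W=W(a)$, and write $Y=g(\omega)$. A design satisfies $A=E[Y\mid A]$. The multiplier is $x(a)^\top=-D_aW(a)$, so the cost equals $c(A,Y)$, where

$$c(a,y)=W(y)-W(a)-D_aW(a)(y-a)$$

is the Bregman divergence.

Here MS assume $|W|+\|D_aW\|\le f(\|a\|^2)$, with $f$ convex and $E[\|Y\|^2f(\|Y\|^2)]<\infty$. This also implies Assumption 2. Indeed, $\tilde f=\max(f(0),f)$ is convex and nondecreasing, so $|W(A)|\le E[\tilde f(\|Y\|^2)\mid A]$.

**Theorem 3 (Projection).** *If $Y$ has a density, for instance if $g(\omega)=\omega$, then a pure optimal policy exists. With or without a density, every optimal design has the following properties.*

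*(i) It is a Bregman projection: $A\in\arg\min_{a\in\Xi}c(a,Y)$ almost surely.*

*(ii) $\Xi$ is $W$-convex and $W$-monotone: for $a_1,a_2\in\Xi$ and $t\in[0,1]$,*

$$W((1-t)a_1+ta_2)\le(1-t)W(a_1)+tW(a_2),\qquad c(a_1,a_2)\ge0.$$

*(iii) If the support $X$ of $Y$ is convex, then $\Xi$ is $X$-maximal: $\inf_{a\in\Xi}c(a,y)\le0$ for all $y\in X$.*

MS state maximality on the convex hull of $g(\Omega)$ without assuming convexity. This also fails. If $W(a)=a^2$ and $Y=\omega$ is uniform on $(-2,-1)\cup(1,2)$, then full revelation is optimal and $\inf_{a\in\Xi}c(a,0)=1$.

## 6 Optimal Information Manifold

We remain in the setting of Section 5. Suppose that $W$ is $C^2$, and let $k(a)$ be the number of nonnegative eigenvalues of $D_{aa}W(a)$.

**Theorem 4 (Dimension reduction).** *For every optimal design, each point $a_0$ has a neighborhood in which $\Xi$ is contained in a Lipschitz graph of dimension $k(a_0)$.*

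Hence, in any open set $U$, the set $\Xi$ lies locally in Lipschitz manifolds of dimension at most $\sup_Uk$. We read Theorem 5 of MS in this local sense, which is the one their argument addresses. We make no claim about gluing the graphs together.

## 7 Conclusion

The projection property is a first-order condition, and it holds whether or not the sender randomizes. Purity is a separate matter. A density for the state does not guarantee it, but a density for the payoff-relevant moments does.

# Appendix

## A Proof of Theorem 1

**Proof of (i).** By (2), designs form a tight family, so a maximizing sequence has a weakly convergent subsequence. For bounded continuous $u$, the function $u(A)G(A,\omega)$ is continuous and is bounded in $L_2$ over all designs. Hence $E[u(A)G(A,\omega)]=0$ passes to the limit, and the limit is a design. It is optimal by Assumption 2(b).

For the approximation, let finite $\sigma$-fields $\mathcal G_n$ increase to $\sigma(A)$. Let $A_n$ be the action taken given $\mathcal G_n$, and put $b_n=E[A\mid\mathcal G_n]$. Since $E[G(A,\omega)\mid\mathcal G_n]=0$, inequality (1) gives

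$$\|A_n-b_n\|\le\varepsilon^{-2}E\big[\|A-b_n\|\mid\mathcal G_n\big].$$

So $A_n\to A$ in $L_1$, and the payoffs converge by Assumption 2(b).

We now use the theorem of Dvoretzky, Wald and Wolfowitz (1951). If $\mu_0$ is atomless, finitely many functions $\pi_j\ge0$ sum to one, and $u_j$ are integrable vector functions, then some Borel partition $(\Omega_j)$ satisfies $\int_{\Omega_j}u_j\,d\mu_0=\int\pi_ju_j\,d\mu_0$. Let $a_j$ be the values of $A_n$, and take $\pi_j=P(A_n=a_j\mid\omega)$ and $u_j=(W,G)(a_j,\cdot)$. Recommending $a_j$ on $\Omega_j$ is a pure design with the payoff of $A_n$. Q.E.D.

Fix an optimal design $\gamma=\nu(da)\,\mu_a(d\omega)$. Write

$$\ell(a,\omega)=W(a,\omega)-x(a)^\top G(a,\omega),\qquad \bar W(\mu)=\int W(a(\mu),\omega)\,d\mu,$$

where $\mu$ need not have mass one. Messages whose joint measure with the state is $\nu(da)\,m_a(d\omega)$ contribute $\int\bar W(m_a)\,d\nu$ to the sender's payoff.

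**Lemma 1.** *Let $0\le\eta^-\le\gamma$ and $0\le\eta^+\le\nu\otimes\mu_0$ be carried by a set on which $a$, $x(a)$ and $a_*(\omega)$ are bounded. Write $\eta=\eta^+-\eta^-=\nu(da)\,\eta_a(d\omega)$. Then, as $t\downarrow0$,*

$$\int\big[\bar W(\mu_a+t\eta_a)-\bar W(\mu_a)\big]\,d\nu=t\int\ell\,d\eta+o(t).$$

**Proof.** We have $-\mu_a\le\eta_a\le\mu_0$, and only those $a$ with $\eta_a\neq0$ matter. Let $t\le1/2$ and $a_t=a(\mu_a+t\eta_a)$. Since $\mu_a+t\eta_a\ge\mu_a/2$ and $\int G(a,\omega)\,d\mu_a=0$, inequality (1) gives $\|a_t-a\|\le Ct$, with $C$ independent of $a$.

Put $\Lambda(b,\omega)=W(b,\omega)-x(a)^\top G(b,\omega)$. Since $G$ integrates to zero at the receivers' action,

$$\frac{\bar W(\mu_a+t\eta_a)-\bar W(\mu_a)}{t}=\int\frac{\Lambda(a_t,\omega)-\Lambda(a,\omega)}{t}\,d\mu_a+\int\Lambda(a_t,\omega)\,d\eta_a.$$

The definition of $x(a)$ says that $b\mapsto\int\Lambda(b,\omega)\,d\mu_a$ has zero gradient at $a$. So the first term tends to zero. The second tends to $\int\ell(a,\omega)\,d\eta_a$. For fixed $C'$ and $r$, both terms are bounded by $C'\int(1+w_r)\,d(\mu_a+\mu_0)$, which is $\nu$-integrable. Dominated convergence finishes the proof. Q.E.D.

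**Proof of (ii).** Let $B\sim\nu$ be independent of $(A,\omega)$. Let $F$ be any event determined by $(A,B,\omega)$ on which $A$, $B$, $x(A)$, $x(B)$ and $a_*(\omega)$ are bounded. Let $\eta^-$ and $\eta^+$ be the laws of $(A,\omega)$ and $(B,\omega)$ restricted to $F$.

On $F$, let the sender deviate with probability $t$ in one of two ways.

- She sends $B$ instead of $A$. By Lemma 1, she gains $t\,E[\mathbf 1_F(\ell(B,\omega)-\ell(A,\omega))]+o(t)$.
- She reveals $\omega$, using new messages. By Lemma 1 with $\eta^+$ replaced by zero, she gains $t\,E[\mathbf 1_F(W(a_*(\omega),\omega)-\ell(A,\omega))]+o(t)$.

Neither gain is positive, and $F$ is arbitrary. Therefore, almost surely,

$$\ell(B,\omega)\le\ell(A,\omega)\qquad\text{and}\qquad W(a_*(\omega),\omega)\le\ell(A,\omega).$$

The second inequality says that $c(A,\omega;x)\le0$.

Let $S$ be the support of the law of $(A,x(A))$. By the first inequality and Fubini's theorem, for almost every $(A,\omega)$ the closed set

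$$\{(b,\xi):\ W(b,\omega)-\xi^\top G(b,\omega)\le\ell(A,\omega)\}$$

has full measure under that law, and so contains $S$. Since $(A,x(A))\in S$ almost surely,

$$c(A,\omega;x)=\min_{(b,\xi)\in S}\big[W(a_*(\omega),\omega)-W(b,\omega)+\xi^\top G(b,\omega)\big].\tag{3}$$

Let $\Xi_0$ be the projection of $S$ on the first coordinate. Change $x$ on a $\nu$-null set so that $(b,x(b))\in S$ for all $b\in\Xi_0$. Then (3) gives the claim. If $x$ is essentially bounded on bounded sets, then $\Xi_0$ is closed, and so it equals $\Xi$. Q.E.D.

**Proof of (iii).** Apply (1) to $\mu=\delta_\omega$, first with $b=0$ and then with $b=a_*(\omega')$. This shows that $a_*$ is bounded and Lipschitz. By (2), $A$ is bounded, and hence so is $x(A)$. Thus $S$ is compact, $\Xi_0=\Xi$, and (3) is a minimum of uniformly Lipschitz functions of $\omega$. Q.E.D.

**Proof of (iv).** The action and the sender's conditional payoff depend on a posterior only through the mean of $Y=g(\omega)$. So the value of a signal $s$ depends only on the law of $E[Y\mid s]$. Apply Theorem 2 to an optimal signal. The deterministic signal $T(g(\omega))$ is then optimal, and the action it induces is a pure optimal policy. Q.E.D.

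## B Proof of Theorem 2

Measures in this section live on $\mathbb R^d$ and have finite mass and first moment. For signed measures, write $\alpha\preceq\beta$ if $\int\phi\,d\alpha\le\int\phi\,d\beta$ for all convex, Lipschitz, $C^1$ functions $\phi$. This forces equal masses and first moments. For positive measures it is the usual convex order.

We use two sets of classical facts.

- **Strassen (1965).** Probability measures satisfy $\nu\preceq\mu$ if and only if they have a *martingale coupling*, that is, a pair $A\sim\nu$, $Y\sim\mu$ with $E[Y\mid A]=A$.
- **Entropy** (see Polyanskiy and Wu 2025). Relative entropy $D$ is weakly lower semicontinuous. Pinsker's inequality gives $2|\alpha(Q)-\beta(Q)|^2\le D(\alpha\|\beta)$ for Borel $Q$. Mutual information satisfies $I(A;Z')\le I(A;Z)$ for any Markov chain $A\to Z\to Z'$.

The plan is to purify one binary question at a time (Lemma 4). Where both answers are used, we transfer a mean-preserving spread from one to the other (Lemma 3). We build the spread by moving states toward their posterior means, and Lemma 2 ensures that the moved states still have a density.

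**Lemma 2.** *Let $\lambda$ be the uniform law on a closed ball $K$, and let $\nu\preceq\lambda$. There is a martingale coupling $(A,Y)$ of $\nu$ and $\lambda$ such that the law $\lambda_t$ of $Y_t=(1-t)Y+tA$ satisfies*

$$D(\lambda_t\|\lambda)\le-d\log(1-t),\qquad 0\le t<1.$$

**Proof.** Note that $\nu$ lives on $K$. Suppose first that it has finite support. The martingale couplings form a weakly compact set, so we may choose one that minimizes $I(A;Y)$.

For convex $\phi$, we have $E\phi(Y_t)\le(1-t)E\phi(Y)+tE\phi(A)\le E\phi(Y)$. By Strassen's theorem, we can therefore draw $Y'\sim\lambda$ with $E[Y'\mid Y_t]=Y_t$, conditionally independently of $A$ given $Y_t$. Then $E[Y'\mid A]=E[Y_t\mid A]=A$, so $(A,Y')$ is another martingale coupling. Hence

$$I(A;Y)\le I(A;Y')\le I(A;Y_t).$$

In terms of differential entropy $H$, this reads

$$H(Y)-H(Y\mid A)\le H(Y_t)-H(Y_t\mid A).$$

All four terms are finite, because the densities are bounded and supported in $K$. By scaling, $H(Y_t\mid A)=H(Y\mid A)+d\log(1-t)$. As $\lambda$ is uniform,

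$$D(\lambda_t\|\lambda)=H(Y)-H(Y_t)\le-d\log(1-t).$$

For general $\nu$, partition $K$ into finitely many sets of diameter at most $1/n$, and collapse $\nu$ on each set to its barycenter. This gives finitely supported $\nu_n\preceq\nu$ with $\nu_n\to\nu$. Any weak limit point of the corresponding couplings is a martingale coupling of $\nu$ and $\lambda$. It satisfies the bound by lower semicontinuity. Q.E.D.

Fix the strictly convex function $q(y)=\sqrt{1+\|y\|^2}$.

**Lemma 3.** *Let $\nu\preceq\mu$ be positive measures, where $\mu$ has a density. Let $Q$ be compact, with $\mu(Q)>0=\nu(Q)$. There is a signed measure $\sigma$, with a bounded density that vanishes outside $Q$, such that*

$$0\preceq\sigma\preceq\mu-\nu\qquad\text{and}\qquad\int q\,d\sigma>0.$$

**Proof.** *Step 1: reduction to a uniform law.* Normalize the masses to one and take a martingale coupling $(A,Y)$. Let $\rho$ be the density of $\mu$, and put

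$$F_n=\{\|Y\|\le n,\ \rho(Y)\le n\},\qquad A_n=E[Y\mid A,\mathbf 1_{F_n}].$$

On $F_n$ we have $A_n=E[Y\mathbf 1_{F_n}\mid A]/P(F_n\mid A)$, so $A_n\to A$ almost surely. Let $\mu_n$ and $\nu_n$ be the laws of $Y$ and $A_n$ restricted to $F_n$. For a convex test function $\phi$, Jensen's inequality gives

$$0\le E[\mathbf 1_{F_n}(\phi(Y)-\phi(A_n))]\le E[\phi(Y)-\phi(A_n)]\le E[\phi(Y)-\phi(A)].$$

That is, $0\preceq\mu_n-\nu_n\preceq\mu-\nu$.

Since $Q$ is closed and $A\notin Q$ almost surely, $\nu_n(Q)\to0$. Also $\mu_n(Q)\to\mu(Q)$, so we can fix $n$ with $\nu_n(Q)<\mu_n(Q)$. Let $\lambda$ be uniform on $\{\|y\|\le n\}$, and choose $\delta\in(0,1]$ with $\delta\mu_n\le\lambda$. Then $\tilde\nu=\lambda-\delta(\mu_n-\nu_n)$ is a probability measure with

$$0\preceq\lambda-\tilde\nu\preceq\mu-\nu,\qquad\tilde\nu(Q)<\lambda(Q).$$

*Step 2: a second difference.* Now let $(A,Y)$ be the coupling of $\tilde\nu$ and $\lambda$ given by Lemma 2. The event $\{Y\in Q,\ A\notin Q\}$ has positive probability. As $t\downarrow0$,

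$$P(Y\in Q,\ Y_t\notin Q)=\lambda(Q)-\lambda_t(Q)+P(Y\notin Q,\ Y_t\in Q)\to0,$$

by Pinsker's inequality and because $Q$ is closed. Each $\lambda_t$ has a density $\rho_t$, since $D(\lambda_t\|\lambda)<\infty$. So for some small $t>0$ and large $m$, the event

$$F=\{A\neq Y;\ \ Y,Y_t,Y_{2t}\in Q;\ \ \rho_t(Y_t)\le m,\ \rho_{2t}(Y_{2t})\le m\}$$

has positive probability. Define $\sigma$ by

$$\int\phi\,d\sigma=E\big[\mathbf 1_F\big(\phi(Y)-2\phi(Y_t)+\phi(Y_{2t})\big)\big].$$

It has a bounded density that vanishes outside $Q$. On $F$, the point $Y_t$ is the midpoint of the distinct points $Y$ and $Y_{2t}$. Hence $0\preceq\sigma$ and $\int q\,d\sigma>0$.

For the upper bound, take a convex test function $\phi$ and put

$$u(s)=\phi(Y_s)-\phi(A)-D\phi(A)(Y_s-A),\qquad 0\le s\le1.$$

This function is convex and nonnegative with $u(1)=0$, so it is nonincreasing. Therefore

$$\int\phi\,d\sigma=E[\mathbf 1_F(u(0)-2u(t)+u(2t))]\le E\,u(0)=\int\phi\,d(\lambda-\tilde\nu)\le\int\phi\,d(\mu-\nu).$$

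Q.E.D.

**Lemma 4.** *Let $\nu\preceq\mu$ be positive measures, where $\mu$ has a density $\rho$. For every Borel set $B$ there is a Borel set $S$ with $\nu|_B\preceq\mu|_S$ and $\nu|_{B^c}\preceq\mu|_{S^c}$.*

**Proof.** Consider the functions $0\le h\le1$ with

$$\nu|_B\preceq h\mu,\qquad\nu|_{B^c}\preceq(1-h)\mu.$$

They form a weak\* compact subset of $L_\infty(\mu)$. It is nonempty, since it contains $h(y)=P(A\in B\mid Y=y)$ for a martingale coupling of the normalized measures. Choose $h$ in this set to minimize

$$J(h)=\int_{B^c}qh\,d\mu+\int_Bq(1-h)\,d\mu.$$

It suffices to show that $h$ is an indicator.

Suppose it is not. The problem is symmetric under $(B,h)\mapsto(B^c,1-h)$. So we may assume that there are $\delta>0$ and a compact $Q\subset B^c$ with $\mu(Q)>0$, on which $h\rho\ge\delta$ and $(1-h)\rho\ge\delta$.

Apply Lemma 3 to $\nu|_B\preceq h\mu$ and $Q$. Scale $\sigma$ down until its density is at most $\delta$ in absolute value. The measures $h\mu-\sigma$ and $(1-h)\mu+\sigma$ are then positive and sum to $\mu$. Moreover,

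$$\nu|_B\preceq h\mu-\sigma,\qquad\nu|_{B^c}\preceq(1-h)\mu\preceq(1-h)\mu+\sigma.$$

This admissible change lowers $J$ by $\int q\,d\sigma>0$, a contradiction. Q.E.D.

**Proof of Theorem 2.** Let $\mu$ and $\nu$ be the laws of $Y$ and $A=E[Y\mid s]$, so that $\nu\preceq\mu$. Let $B_1,B_2,\dots$ generate the Borel sets, and let $\mathcal P_n$ be the partition generated by $B_1,\dots,B_n$. Applying Lemma 4 cell by cell, we obtain successively finer Borel partitions $(S_R)_{R\in\mathcal P_n}$ with

$$\nu|_R\preceq\mu|_{S_R}\qquad\text{for all }R\in\mathcal P_n.$$

Let $\mathcal F_n$ be generated by the events $\{Y\in S_R\}$, and $\mathcal G_n$ by the events $\{A\in R\}$. Corresponding cells have equal masses and barycenters, so $E[Y\mid\mathcal F_n]$ and $E[A\mid\mathcal G_n]$ have the same law. By martingale convergence, $E[Y\mid\mathcal F_\infty]$ has the law of $A$. It is a Borel function $T(Y)$ of $Y$, and $E[Y\mid T(Y)]=T(Y)$ by the tower property. Q.E.D.

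## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Existence is Theorem 1(iv). Since $x^\top=-D_aW$ is continuous, the set $S$ in (3) is the graph of $x$ over $\Xi$. This gives (i).

For (ii), let $U_1,U_2$ be small disjoint balls around $a_1\neq a_2$, and put $t_1=1-t$, $t_2=t$. When $A\in U_i$, send one common new message with probability $\delta t_i/P(A\in U_i)$, where $\delta>0$ is small. The old messages keep their posteriors, so optimality gives

$$W\Big(\sum_it_iE[A\mid A\in U_i]\Big)\le\sum_it_iE[W(A)\mid A\in U_i].$$

Shrinking the balls gives $W$-convexity. Differentiating at $t=0$ then gives $c(a_1,a_2)\ge0$.

For (iii), we must show that the convex function

$$p(y)=\sup_{a\in\Xi}\,[W(a)+D_aW(a)(y-a)]$$

is at least $W$ on $X$. By Theorem 1(ii), $W(Y)\le p(Y)<\infty$ almost surely, so $W\le p<\infty$ on a dense subset of $X$. By convexity, $p$ is finite and continuous on the relative interior of $X$, and hence $W\le p$ there. For $y\in X$ and $z$ in the relative interior,

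$$W((1-t)y+tz)\le(1-t)p(y)+tp(z),\qquad 0<t<1.$$

Let $t\downarrow0$. Q.E.D.

**Proof of Theorem 4.** Write $z=z_++z_-$ according to the nonnegative and negative eigenspaces of $D_{aa}W(a_0)$. Choose $C,\delta>0$ with $z^\top D_{aa}W(a_0)z\le C\|z_+\|^2-2\delta\|z_-\|^2$. Choose a ball $U$ around $a_0$ on which $\|D_{aa}W-D_{aa}W(a_0)\|\le\delta$.

For $a,b\in\Xi\cap U$ and $z=b-a$, Theorem 3(ii) and Taylor's formula give

$$0\le2c(a,b)\le(C+\delta)\|z_+\|^2-\delta\|z_-\|^2.$$

So on $\Xi\cap U$ the component $a_-$ is a Lipschitz function of $a_+$. Extend this function, coordinate by coordinate, to a Lipschitz function on the whole $k(a_0)$-dimensional subspace. Q.E.D.

## D Proof of Proposition 1

**(a)** Let $\omega=Z+\zeta$, where $Z$ is standard normal and $\zeta$ is an independent fair sign. Take

$$G=\omega-a,\qquad W=-\big((\omega-a)^2-1\big)^2.$$

The assumptions of MS, including their requirement that $\psi$ have compact sublevel sets, hold with $\psi=C(1+\omega^4)$ and $f(u)=1+u^2$. The design $A=Z$ attains the largest possible payoff, zero.

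In any optimal design, therefore, $\omega-A=\pm1$. Since $E[\omega-A\mid A]=0$, this sign is fair and independent of $A$. Comparing characteristic functions gives $E[e^{iuA}]\cos u=e^{-u^2/2}\cos u$, so $A$ is standard normal. Thus $(A,\omega)$ has the law of $(Z,\omega)$, and

$$P(A=\omega-1\mid\omega)=\frac1{1+e^{-2\omega}}\in(0,1).$$

No optimal design is pure.

For moment persuasion, keep the prior and take $g(\omega)=(\omega,\omega^2,\omega^3,\omega^4)$ and

$$W(a)=-(a_4-4a_1a_3+6a_1^2a_2-3a_1^4)+2(a_2-a_1^2)-1.$$

The growth conditions hold because $g$ and $W$ are polynomials. Every design satisfies $E[\omega\mid A_1]=A_1$ and $E\,W(A)=-E\big[((\omega-A_1)^2-1)^2\big]$. The signal $Z$ again attains zero. So the first coordinate of a pure optimal policy would be a pure optimal policy for the previous problem, which is impossible.

**(b)** Let $\omega$ be standard normal, $G=\omega-a$ and $W=-a^2$. The unique optimal policy is $a(\omega)=0$. Then $x(0)=0$ and $c(0,\omega;x)=-\omega^2$.

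**(c)** Let $\omega$ be uniform on $(0,1)$, $G=\omega-a$ and $W=a\log\omega$. The assumptions of MS hold with $\psi=1-\log(\omega(1-\omega))$ and $f(u)=2+u$. By Jensen's inequality,

$$E[A\log\omega]\le E[A\log A]\le E[\omega\log\omega],$$

so full revelation is optimal. It has $\Xi=[0,1]$ and zero cost. Whatever value $x(0)$ takes, $c(0,\omega;x)=\omega(\log\omega+x(0))$ is negative for small $\omega$. Q.E.D.
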